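\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,mathtools,enumerate}
\usepackage[linktoc=page,colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\psd}{\mathrm{psd}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The capacity of linear and semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many inequalities does a linear program with auxiliary variables need if its feasible Boolean inputs are to form a prescribed subset of $\{0,1\}^n$? Hrube\v{s} and Talebanfard showed that $O(2^{n/2})$ inequalities always suffice and that $2^{n/3-o(n)}$ may be necessary. We close this gap: the answer is $\Theta(2^{n/3})$, both in the worst case and for almost all sets. For semidefinite programs, we show that the optimal matrix size is $\Theta(2^{n/6})$. In both cases the capacity, i.e.\ the logarithm of the number of sets that programs of a given size can describe, is cubic in the dimension of the underlying cone. This parallels the cubic capacity formula of Baldi and Vershynin for neural networks, and our constructions start from their enrichment and multiplexing techniques. We also determine the optimal size of a linear program that must keep a given margin from the rejected inputs. The margin plays the role of a bottleneck layer.
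\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

It has been known since the work of Dobkin, Lipton and Reiss \cite{DLR} that linear programs can simulate Boolean circuits, and since the work of Yannakakis \cite{Yan} that their size is a fruitful measure of complexity. For any model of computation, one of the first questions is the cost of the hardest Boolean function of $n$ variables. For circuits, Shannon and Lupanov answered it long ago. For linear programs, even the exponent has been unknown. In this paper we answer the question up to a constant factor, for linear as well as semidefinite programs.

\subsection{Separation complexity}
Let $H^n=\{0,1\}^n$. A convex set $P\subset\R^n$ {\em separates} a set $A\subset H^n$ if $P\cap H^n=A$. The {\em separation complexity} $\sep_\lin(A)$ is the least number of linear inequalities needed to describe such a set $P$, when auxiliary variables and linear equations are free. Hrube\v{s} and Talebanfard \cite{HT} proved that
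\begin{equation}\label{eq: HT}
2^{n/3-o(n)}\le \max_{A\subset H^n}\sep_\lin(A)\le O(2^{n/2}).
\end{equation}
To our knowledge, neither exponent has been improved since. The upper bound may look like the natural answer. A program with $r$ inequalities has about $r^2$ essential coefficients, and $A$ carries $2^n$ bits. Moreover, if $P$ has to be the convex hull of $A$, then $2^{n/2-o(n)}$ inequalities are indeed necessary \cite{Rot}.

\subsection{Capacity of networks and of programs}
The work of Baldi and Vershynin \cite{BV} suggests a different answer. They measure a neural architecture by its {\em capacity}, the binary logarithm of the number of functions it computes. For threshold networks with layers of sizes $n_1,\ldots,n_L$ they show, under a mild growth condition, that the capacity has order
\begin{equation}\label{eq: BV}
\sum_{k=1}^{L-1}\min(n_1,\ldots,n_k)\,n_kn_{k+1}.
\end{equation}
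Thus capacity is cubic although the number of weights is quadratic. A weight holds as many bits as the narrowest preceding layer permits. To make these bits visible at the output, they recode blocks of the input as canonical basis vectors ({\em enrichment}) and let a few input bits choose the neuron that is read ({\em multiplexing}).

We carry this idea over to convex programs. A direct simulation of threshold networks is not enough, since the $n$ input bits form a bottleneck: by \eqref{eq: BV}, such a network with $N$ neurons has capacity $O(nN^2)$. But the variables of a program are real, and a multiplexer that passes a real number removes the bottleneck. The difficulty is then to read the digits of that number, a highly non-convex operation, by convex constraints.

\subsection{Main result of the paper: the optimal size of programs}
Let $\sep_\psd(A)$ be defined like $\sep_\lin(A)$, with one $r\times r$ linear matrix inequality in place of $r$ scalar inequalities. Our main result, Theorem~\ref{thm: main}, states that
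$$
\max_{A\subset H^n}\sep_\lin(A)\asymp 2^{n/3}
\qquad\text{and}\qquad
\max_{A\subset H^n}\sep_\psd(A)\asymp 2^{n/6},
$$
where $\asymp$ denotes equality up to absolute constant factors.

Section~\ref{s: notation} contains definitions and earlier results. Readers who know extended formulations can go on to Section~\ref{s: overview}, where the new results are stated and the proofs are outlined.

\section{Programs and their capacities}\label{s: notation}

\subsection{Linear and semidefinite programs}
We work with two cones of {\em size} $r\ge1$. In the linear case, $E=\R^r$ and $K\subset E$ is the nonnegative orthant. In the semidefinite case, $E$ is the space of symmetric $r\times r$ matrices and $K$ is the positive semidefinite cone. We identify vectors with diagonal matrices. Then in both cases:
$$
K=\{V^2:\ V\in E\},\qquad \ip{U}{\Lambda}\coloneqq\tr(U\Lambda)\ge0\quad\text{for } U,\Lambda\in K.
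$$
The symbol $\|\cdot\|$ denotes the trace norm, which for vectors is the $\ell_1$ norm. We have $|\tr U|\le\|U\|$ on $E$, and $\tr U=\|U\|$ on $K$.

\begin{definition}[Programs]
A {\em program of size $r$} consists of a constraint $M(x,y)\in K$, where $M$ is an affine map into $E$, together with any number of affine equations in $(x,y)$. Here $x\in\R^n$, and $y$ is a real vector of any length. Let $P$ be the set of all $x$ for which a solution $y$ exists. The program {\em separates} the set $A=P\cap H^n$. It does so {\em with margin $\delta$} if $\|x-\bar x\|_\infty>\delta$ for all $x\in P$ and $\bar x\in H^n\setminus A$.
\end{definition}

The least size of a program that separates $A$ is $\sep_\lin(A)$ in the linear case and $\sep_\psd(A)$ in the semidefinite case.

As $(x,y)$ runs over the solutions of the equations, the pair $(x,M(x,y))$ runs over an affine subspace $\mathcal A\subset\R^n\times E$, possibly empty. So every program has the normal form:
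\begin{equation}\label{eq: normal form}
P=\{x:\ (x,U)\in\mathcal A\text{ for some }U\in K\}.
\end{equation}

\begin{remark}[Polytopes]
The problem in \cite{HT} is phrased in terms of polytopes and their extension complexity. This makes no difference. Our lower bounds on size allow unbounded sets. Our constructions include the constraints $0\le x_i\le1$, and one more inequality $\tr U\le R$, with $R$ large, makes the feasible region in \eqref{eq: normal form} bounded without changing $A$.
\end{remark}

\subsection{Definition of capacity}
The following definition is modeled on \cite{BV}.

\begin{definition}[Capacity of programs]
The capacity $C_\lin(n,r)$ is the binary logarithm of the number of sets $A\subset H^n$ with $\sep_\lin(A)\le r$. The capacity $C_\psd(n,r)$ is defined in the same way from $\sep_\psd$. We write $C_\lin(n,r,B)$ if only separation with margin $2^{-B}$ is allowed.
\end{definition}

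\subsection{Known bounds}
The best earlier bounds on $\sep_\lin$ known to us are \eqref{eq: HT}. The lower bound there is a counting argument, related to Hrube\v{s}'s bounds for formulas over the reals \cite{Hru}. For $\sep_\psd$ we know of no earlier upper bound better than the one inherited from \eqref{eq: HT}.

More is known about the stronger requirement $P=\operatorname{conv}(A)$. For most sets $A$, it forces size $2^{n/2-o(n)}$ for linear programs (Rothvo\ss{} \cite{Rot}) and size $2^{n/4-o(n)}$ for semidefinite programs (Bri\"et, Dadush and Pokutta \cite{BDP}). Our results show that neither bound extends to separation.

\subsection{Two standard facts}

\begin{theorem}[Duality, see \cite{BN}]\label{thm: duality}
Let $L$ be a linear map into $E$, let $M_0\in E$, and suppose that $y^*$ minimizes a linear functional $\tau(y)$ subject to $M_0+L(y)\in K$. In the semidefinite case, assume also that $M_0+L(y)$ is positive definite for some $y$. Then there is $\Lambda\in K$ with $L^*\Lambda=\tau$ and $\ip{\Lambda}{M_0+L(y^*)}=0$.
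\end{theorem}

\begin{theorem}[Connected components, Milnor \cite{Mil}]\label{thm: Milnor}
If $p$ is a real polynomial of degree at most $\Delta$ on $\R^\ell$, then $\{p\ne0\}$ has at most $(2\Delta+2)^{\ell+1}$ connected components.
\end{theorem}

This is Milnor's bound applied to the hypersurface $\{(\theta,u):\ u\,p(\theta)=1\}$.

\subsection{Asymptotic notation}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We also write $t_+=\max(t,0)$, applied to vectors coordinatewise.

\section{Overview of new results}\label{s: overview}

\subsection{Optimal size and a capacity formula}

\begin{theorem}[Optimal size]\label{thm: main}
Every set $A\subset H^n$ satisfies:
$$
\sep_\lin(A)\lesssim2^{n/3},\qquad \sep_\psd(A)\lesssim2^{n/6}.
$$
For large $n$, all but a fraction $2^{-2^{n-1}}$ of the sets $A\subset H^n$ satisfy $\sep_\lin(A)\gtrsim2^{n/3}$ and $\sep_\psd(A)\gtrsim2^{n/6}$.
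\end{theorem}

Both exponents reflect the same law: until it reaches the trivial limit $2^n$, the capacity is of order $(\dim E)^3$.

\begin{theorem}[Capacity formula]\label{thm: capacity}
We have:
\begin{align*}
C_\lin(n,r)&\asymp\min(r^3,2^n)\quad\text{if } r\ge n,\\
C_\psd(n,r)&\asymp\min(r^6,2^n)\quad\text{if } r^2\ge n.
\end{align*}
\end{theorem}

\subsection{The margin as a bottleneck}
The polytopes that we construct pass very close to the rejected points. This cannot be avoided, and we can find the exact trade-off.

\begin{theorem}[Size versus margin]\label{thm: margin}
There is an absolute constant $C_0$ such that the following holds for $B\ge C_0n$. The least $r$ such that every $A\subset H^n$ is separated with margin $2^{-B}$ by a linear program of size at most $r$ satisfies:
$$
r\asymp 2^{n/3}+\sqrt{2^n/B}.
$$
Moreover, for all $r\ge n$:
$$
C_\lin(n,r,B)\asymp\min\big(\min(r,B)\,r^2,\ 2^n\big).
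$$
\end{theorem}

The expression $\min(r,B)\,r^2$ has the shape of a term of \eqref{eq: BV}, with $B$ in place of the width of an earlier layer.

\subsection{Capacity of programs: tools}
The constructions have three steps.

First, we store $s^3$ arbitrary bits in a network of $O(s)$ real-valued neurons. Enrichment turns the input into three addresses with $s$ values each. Two of them drive a multiplexer that fetches one of $s^2$ weights. The $s$ digits of this weight are then unfolded, and the third address drives a second multiplexer that picks one digit. Enrichment and multiplexing are adapted from \cite{BV}. The unfolding is the bit extraction technique of Koiran and Sontag \cite{KS} and of Bartlett, Maiorov and Meir \cite{BMM}.

Second, we exhibit the state of the network as the unique minimizer of a convex problem, and we {\em certify} its optimality by a dual solution. The certificate involves products of the input with dual variables. Since the input is Boolean, these products can be replaced by linear constraints in the manner of McCormick \cite{McC}. This gives the result for linear programs.

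Third, we {\em pack} $k^2$ consecutive squaring operations into a matrix inequality of size $O(k)$. Tarasov and Vyalyi \cite{TV} showed that semidefinite programs can evaluate arithmetic circuits. What we need in addition is that the size be the {\em square root} of the number of multiplications, whatever the depth. Our index pattern comes from Strassen's degeneration of matrix multiplication into independent scalar products \cite{Str}. Here it is used with feedback, so that each product can depend on all the previous ones.

\subsection{Paper roadmap}
Section~\ref{s: upper} bounds the capacity from above. The networks are built in Section~\ref{s: networks}, and certification is developed in Section~\ref{s: certification}. Sections~\ref{s: linear} and \ref{s: psd} convert networks into linear and semidefinite programs. The three theorems are deduced in Section~\ref{s: proofs}, and open questions follow in Section~\ref{s: open}. The appendix gives two more applications of packing.

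\section{Capacity of programs: upper bounds}\label{s: upper}

\subsection{Arbitrary margin}
The next bound treats both cones at once and loses no logarithmic factor. The proof uses a deformation familiar from the critical point method of real algebraic geometry \cite{BPR}.

\begin{proposition}[Cubic upper bound]\label{prop: cubic}
Let $D=\dim E$. Programs over the cone $K\subset E$ separate at most $2^{O((n+D)^3)}$ subsets of $H^n$. In particular:
$$
C_\lin(n,r)\lesssim(n+r)^3,\qquad C_\psd(n,r)\lesssim(n+r^2)^3.
$$
\end{proposition}

\begin{proof}
A smaller program can be padded with zeros, so the second statement follows from the first.

\subsubsection*{Step 1. Parameters}
Identify $E$ with $\R^D$, and write $V(w)$ for the element with coordinates $w$. The subspace in \eqref{eq: normal form} is given by a system $\theta\cdot(x,U,1)=0$, where $\theta$ is a square matrix with $\ell=(n+D+1)^2$ entries. Put:
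$$
F_x(\theta,w)=\big\|\theta\cdot(x,V(w)^2,1)\big\|_2^2 .
$$
This nonnegative polynomial has degree at most $2$ in $\theta$ and at most $4$ in $w$. The program $\theta$ accepts $x$ exactly when $F_x(\theta,\cdot)$ has a real zero. For every set $A$ that can be separated, fix one representative $\theta_A$. There are finitely many of them.

\subsubsection*{Step 2. A continuous test}
For $\mu>0$, let:
$$
J_x(\theta,w)=\mu F_x(\theta,w)+\sum_{j=1}^Dw_j^6,\qquad G_x(\theta)=\min_wJ_x(\theta,w).
$$
The function $G_x$ is continuous, because the minimizers stay in a compact set when $\theta$ does. Choose $R$ so large that, whenever $x\in A$, the polynomial $F_x(\theta_A,\cdot)$ has a zero with $\sum w_j^6\le R$. If $x\in H^n\setminus A$, this polynomial has a positive minimum on the compact set $\{\sum w_j^6\le R+1\}$. Hence we can fix $\mu$ so large that, for all $A$ and all $x\in H^n$:
\begin{equation}\label{eq: gap}
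G_x(\theta_A)\le R\quad\text{if }x\in A,\qquad G_x(\theta_A)\ge R+1\quad\text{if }x\notin A.
\end{equation}

\subsubsection*{Step 3. Critical values}
A minimizer $w$ satisfies:
\begin{equation}\label{eq: critical}
w_j^5=-\frac\mu6\,\frac{\partial F_x}{\partial w_j}(\theta,w),\qquad j=1,\ldots,D.
\end{equation}
The right hand side has degree at most $3$ in $w$ and total degree at most $5$ in $(\theta,w)$. Substituting it for $w_j^5$ in a monomial therefore lowers the degree in $w$ and does not raise the total degree. For each $\alpha\in\{0,\ldots,4\}^D$, make such substitutions in $J_xw^\alpha$ as long as possible. We obtain identities
$$
J_x(\theta,w)\,w^\alpha=\sum_{\beta\in\{0,\ldots,4\}^D}T_x(\theta)_{\alpha\beta}\,w^\beta,
$$
valid at all solutions of \eqref{eq: critical}, where the entries of the matrix $T_x(\theta)$ are polynomials of degree at most $4D+6$. The vector $(w^\beta)_\beta$ is nonzero, since $w^0=1$. Thus $G_x(\theta)$ is an eigenvalue of $T_x(\theta)$ for every $\theta$.

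\subsubsection*{Step 4. Counting}
Choose $\rho\in(R,R+1)$ that is not an eigenvalue of any of the matrices $T_x(\theta_A)$, and let:
$$
p(\theta)=\prod_{x\in H^n}\det\big(T_x(\theta)-\rho I\big).
$$
Then $p(\theta_A)\ne0$ for all $A$. If $A\ne A'$, then by \eqref{eq: gap} some $G_x$ takes the value $\rho$ on every path from $\theta_A$ to $\theta_{A'}$, and $p$ vanishes at that point. So the representatives lie in different components of $\{p\ne0\}$. Since $\deg p\le2^n5^D(4D+6)$, Theorem~\ref{thm: Milnor} bounds the logarithm of their number by $O(\ell(n+D))$.
\end{proof}

\subsection{Prescribed margin}
In the presence of a margin, a program can be discretized. The following is a variant of the rounding argument of Rothvo\ss{} \cite{Rot}.

\begin{proposition}[Bottleneck upper bound]\label{prop: bottleneck}
For all $B\ge1$:
$$
C_\lin(n,r,B)\lesssim(n+r)^2\big(B+\log_2(n+r)\big).
$$
\end{proposition}

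\begin{proof}
Put $s=n+r$, $\delta=2^{-B}$ and $\eta=\delta/(s+1)$. Suppose that $A\ne\emptyset$ is separated with margin $\delta$ by a program in the form \eqref{eq: normal form}. For each $a\in A$ choose a witness $(a,U)\in\mathcal A$ with $U\ge0$. After rescaling the coordinates of $U$, the maximum of each of the $s$ coordinates over the witnesses is $0$ or $1$. Let $L\subset\mathcal A$ be the affine hull of the witnesses. By averaging $s$ witnesses, we find $v^\circ\in L\cap[0,1]^s$ such that $v_j^\circ\ge1/s$ for every coordinate $j$ that does not vanish identically on $L$.

The orthogonal projection onto $L$ has the form $\Pi v=Gv+g$, where all entries of $G$ and $g$ lie in $[-\sqrt s,\sqrt s]$. Divide this range into intervals of length at most $\eta/(s+1)$, and record the interval of each entry. There are at most $(Cs^3/\delta)^{s(s+1)}$ records, so it suffices to show that the record determines $A$.

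Let $A'$, with projection $\Pi'$, have the same record. Take $a\in A'$ and its witness $v\in[0,1]^s$. Since $\Pi'v=v$, the point $\Pi v\in L$ satisfies $\|\Pi v-v\|_\infty\le\eta$. Consequently, the point
$$
v'=\frac{\Pi v+s\eta\,v^\circ}{1+s\eta}\in L
$$
has nonnegative coordinates, and $\|v'-v\|_\infty\le\eta+s\eta=\delta$. Its first $n$ coordinates form a point within distance $\delta$ of $a$ that is feasible for the program of $A$. The margin forces $a\in A$. Thus $A'\subset A$, and by symmetry $A'=A$.
\end{proof}

\section{Networks with cubic capacity: enrichment and multiplexing}\label{s: networks}

A {\em network} with $N$ neurons and transfer function $\phi$ computes the numbers:
\begin{equation}\label{eq: network}
z_t=\phi\big(\ell_t(x,z)\big),\qquad \ell_t(x,z)=a_t(x)+\sum_{u<t}W_{tu}z_u,\qquad t=1,\ldots,N,
\end{equation}
where the functions $a_t$ are affine. We call the resulting vector $z(x)$ the {\em state}. The output is $g(x,z(x))$ for an affine function $g$. The network {\em recognizes} $A\subset H^n$ if the output is positive on $A$ and negative on $H^n\setminus A$.

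We use {\em ReLU networks}, where $\phi(t)=t_+$, and {\em square networks}, where $\phi(t)=t^2$. Affine operations cost nothing. In a square network, a product $ab=\frac14\big((a+b)^2-(a-b)^2\big)$ costs two neurons. The following lemmas hold for both kinds of networks. The first two are real-valued versions of the exponential map and the multiplexer of \cite{BV}.

\begin{lemma}[Enrichment]\label{lem: enrichment}
The map that sends $x\in H^k$ to the canonical basis vector $e_x\in\R^{2^k}$ can be computed with $O(2^k)$ neurons.
\end{lemma}

\begin{proof}
The coordinate of $e_x$ with index $b\in H^k$ equals
$$
\Big(1-\sum_{i:\,b_i=0}x_i-\sum_{i:\,b_i=1}(1-x_i)\Big)_+,
$$
which is one ReLU neuron. In a square network, we compute the indicators of all prefixes by induction on their length. An indicator $f$ has the two successors $fx_i$ and $f-fx_i$, so fewer than $2^k$ products are needed.
\end{proof}

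\begin{lemma}[Multiplexing]\label{lem: multiplexing}
From numbers $f_1,\ldots,f_s\in[-1,1]$ and a selector $u=e_j\in\R^s$, the number $f_j$ can be computed with $O(s)$ neurons.
\end{lemma}

\begin{proof}
We have $f_j=\sum_i(f_i+2u_i-1)_+-1$, and also $f_j=\sum_iu_if_i$.
\end{proof}

Let $\psi(y)=y_++(-y)_+=|y|$ in the ReLU case, and $\psi(y)=y^2$ in the square case.

\begin{lemma}[Bit extraction]\label{lem: extraction}
For any signs $\sigma_1,\ldots,\sigma_m\in\{-1,1\}$ there is $y_1\in[-1,1]$ such that the sequence defined by $y_{t+1}=3\psi(y_t)-2$ satisfies $\sigma_ty_t\in[1/3,1]$ for all $t\le m$.
\end{lemma}

\begin{proof}
Work backwards from $y_m=\sigma_m$. If $y_{t+1}\in[-1,1]$, then $(y_{t+1}+2)/3\in[1/3,1]$. Let $y_t$ be the preimage of this number under $\psi$ that has sign $\sigma_t$.
\end{proof}

\begin{theorem}[Cubic storage]\label{thm: storage}
Let $n=n_1+n_2+n_3$ with integers $n_i\ge0$. Every $A\subset H^n$ is recognized by a ReLU network, and by a square network, with $N\lesssim2^{n_1}+2^{n_2}+2^{n_3}$ neurons. The output has absolute value at least $1/3$ on $H^n$.
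\end{theorem}

\begin{proof}
Split the input into blocks of lengths $n_1,n_2,n_3$ and regard them as addresses $i,j,t$, where $1\le t\le m\coloneqq2^{n_3}$. Let $\sigma_{ijt}=1$ if the input $(i,j,t)$ belongs to $A$, and $\sigma_{ijt}=-1$ otherwise. For each pair $(i,j)$, let $c_{ij}\in[-1,1]$ be the initial value that Lemma~\ref{lem: extraction} assigns to $\sigma_{ij1},\ldots,\sigma_{ijm}$. The network has four stages.
\begin{enumerate}[\quad 1.]
\item Enrichment computes $u=e_i$, $v=e_j$ and $w=e_t$.
\item A multiplexer with selector $u$ is applied to the linear forms $f_{i'}=\sum_{j'}c_{i'j'}v_{j'}=c_{i'j}$. It returns $y_1=c_{ij}$.
\item The recursion of Lemma~\ref{lem: extraction} produces $y_2,\ldots,y_m$.
\item A multiplexer with selector $w$ returns $y_t$, which is the output.
\end{enumerate}
We have $\sigma_{ijt}y_t\ge1/3$, and the number of neurons is as claimed.
\end{proof}

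\section{From networks to programs: certification}\label{s: certification}

If we merely relax the equations \eqref{eq: network} to the convex constraints $z_t\ge\phi(\ell_t)$, the neurons can take false values. The first lemma will show that, under a contraction condition, false values increase the trace.

\begin{lemma}[Contraction]\label{lem: contraction}
Let $Y,Y',Y^*\in E$ and $\eta\ge0$. If $Y-Y'\in K$ and $\|Y'-Y^*\|\le\frac14\|Y-Y^*\|+\eta$, then:
$$
\tr Y-\tr Y^*\ge\tfrac12\|Y-Y^*\|-2\eta.
$$
\end{lemma}

\begin{proof}
The left hand side equals $\|Y-Y'\|+\tr(Y'-Y^*)$. By the triangle inequality, this is at least $\|Y-Y^*\|-2\|Y'-Y^*\|$.
\end{proof}

We cannot simply bound the trace by its minimal value, since that value is a complicated function of $x$. Instead, we let a dual solution supply it.

\begin{lemma}[Certification]\label{lem: certification}
Let $K$ have size $r$, let $M(x,y)=M_0+\sum_{i=1}^nx_iM_i+L(y)$ with $L$ linear, and let $\tau$ be a linear functional. Assume that for every $x\in H^n$ the problem
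$$
\text{minimize }\tau(y)\quad\text{subject to }M(x,y)\in K
$$
has a unique minimizer $y(x)$ and, in the semidefinite case, is strictly feasible. Then for every affine function $g$, the set $A=\{x\in H^n:\ g(x,y(x))\ge0\}$ is separated by a program of the same kind and of size $2r+4n+2$.
\end{lemma}

\begin{proof}
For each $x\in H^n$, let $\Lambda(x)$ be given by Theorem~\ref{thm: duality}. Fix any number $R$ such that $R\ge|\ip{\Lambda(x)}{M_i}|$ for all $x\in H^n$ and $1\le i\le n$. Consider the following program with auxiliary variables $y,\Lambda,p$:
\begin{equation}\label{eq: program}
\begin{gathered}
M(x,y)\in K,\qquad \Lambda\in K,\qquad L^*\Lambda=\tau,\qquad g(x,y)\ge0,\\
0\le x_i\le1,\qquad p_i\ge-Rx_i,\qquad p_i\ge\ip{\Lambda}{M_i}-R(1-x_i)\qquad(1\le i\le n),\\
\tau(y)+\ip{\Lambda}{M_0}+\sum_{i=1}^np_i\le0.
\end{gathered}
\end{equation}
Placing the constraints along a block diagonal gives the stated size.

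If $x\in A$, then $y=y(x)$, $\Lambda=\Lambda(x)$, $p_i=x_i\ip{\Lambda}{M_i}$ is a solution. Indeed, the left hand side of the last constraint is then $\ip{\Lambda}{M(x,y(x))}=0$.

Conversely, consider any solution $(x,y,\Lambda,p)$, and let $\bar x\in H^n$ satisfy $\|x-\bar x\|_\infty\le\delta$. Using the first bound on $p_i$ if $\bar x_i=0$ and the second if $\bar x_i=1$, we get $p_i\ge\bar x_i\ip{\Lambda}{M_i}-R\delta$. Furthermore:
$$
0\le\ip{\Lambda}{M(\bar x,y(\bar x))}=\tau(y(\bar x))+\ip{\Lambda}{M_0}+\sum_i\bar x_i\ip{\Lambda}{M_i}.
$$
Together with the last constraint, these inequalities give:
\begin{equation}\label{eq: almost optimal}
\tau(y)\le\tau(y(\bar x))+nR\delta.
\end{equation}
If $x\in H^n$, we may take $\bar x=x$ and $\delta=0$. Then $y$ is a minimizer, so $y=y(x)$, and the constraint $g(x,y)\ge0$ shows that $x\in A$.
\end{proof}

\section{Linear programs: rescaling}\label{s: linear}

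A ReLU network can be made into a contraction by rescaling its neurons, as is done in the theory of implicit models \cite{EG}.

\begin{theorem}[Simulating ReLU networks]\label{thm: relu}
If $A\subset H^n$ is recognized by a ReLU network with $N$ neurons, then $\sep_\lin(A)\le4N+4n+2$.
\end{theorem}

\begin{proof}
Choose positive numbers $\gamma_N,\gamma_{N-1},\ldots,\gamma_1$, in this order, so that:
\begin{equation}\label{eq: gamma}
\sum_{t>u}\gamma_t|W_{tu}|\le\frac{\gamma_u}4\quad\text{for all }u.
\end{equation}
Replace $z_t$ by $\gamma_tz_t$. Since $t_+$ is positively homogeneous, we obtain an equivalent network with the functions $\gamma_ta_t$ and the weights $\gamma_tW_{tu}/\gamma_u$. We denote them again by $a_t$ and $W_{tu}$. Every column of $W$ now has $\ell_1$ norm at most $1/4$. Hence the map
$$
\Psi_x(z)=\big(a(x)+Wz\big)_+
$$
is $\frac14$-Lipschitz in the $\ell_1$ norm, and the state $z(x)$ is its fixed point.

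Minimize $\tr z=\sum_tz_t$ subject to the $2N$ inequalities $z\ge0$ and $z-a(x)-Wz\ge0$. They say that $z\ge\Psi_x(z)$. Lemma~\ref{lem: contraction} with $Y=z$, $Y'=\Psi_x(z)$, $Y^*=z(x)$ and $\eta=0$ shows that $z(x)$ is the unique minimizer. It remains to apply Lemma~\ref{lem: certification}.
\end{proof}

\begin{proposition}[The margin]\label{prop: margin}
There is an absolute constant $C_1$ with the following property. If $n=n_1+n_2+n_3$, then every $A\subset H^n$ is separated with margin $2^{-C_1(2^{n_3}+n)}$ by a linear program of size $O(2^{n_1}+2^{n_2}+2^{n_3})$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm: relu} to the network of Theorem~\ref{thm: storage}, and let $m=2^{n_3}$. The size is as claimed, because $n\le2^{n_1}+2^{n_2}+2^{n_3}$.

\subsubsection*{Step 1. Explicit scales}
Give the scale $\gamma=1$ to the neurons of stage 4, the scale $36^{m-t}$ to the two neurons $(\pm y_t)_+$ of stage 3, the scale $36^m$ to the neurons of stage 2, and the scale $8N\cdot36^m$ to those of stage 1. A neuron of stage 2 or 3 feeds at most three neurons, with weights of absolute value at most $3$, and their scales are at least $36$ times smaller than its own. A neuron of stage 1 feeds at most $N$ neurons, of scale at most $36^m$, with weights of absolute value at most $2$. Thus \eqref{eq: gamma} holds.

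Only stage 1 reads $x$, with weights $0$ or $\pm1$. So after rescaling we have $a(x)=b_0+\sum_ix_ib_i$, where:
$$
\|b_i\|\le\alpha\coloneqq8N^2\cdot36^m,\qquad 1\le i\le n.
$$

\subsubsection*{Step 2. The dual variables}
Write $\Lambda=(\nu,\lambda)\ge0$ according to the two groups of inequalities. The equation $L^*\Lambda=\tau$ reads $\nu+\lambda-W^{\mathsf T}\lambda=(1,\ldots,1)$. It implies $\|\lambda\|_\infty\le1+\|\lambda\|_\infty/4$, and so $\|\lambda\|_\infty\le2$. Since $\ip{\Lambda}{M_i}=-\ip{\lambda}{b_i}$, we may take $R=2\alpha$ in \eqref{eq: program}.

\subsubsection*{Step 3. Stability}
Suppose that $(x,z)$ is part of a solution of \eqref{eq: program}, and that $\|x-\bar x\|_\infty\le\delta\coloneqq1/(32n\alpha)$ for some $\bar x\in H^n$. Put $\bar z=z(\bar x)$. Then:
$$
\|\Psi_x(z)-\bar z\|=\|\Psi_x(z)-\Psi_{\bar x}(\bar z)\|\le\tfrac14\|z-\bar z\|+n\alpha\delta.
$$
Lemma~\ref{lem: contraction} and \eqref{eq: almost optimal} yield:
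$$
\tfrac12\|z-\bar z\|-2n\alpha\delta\le\tr z-\tr\bar z\le2n\alpha\delta.
$$
Thus $\|z-\bar z\|\le8n\alpha\delta=1/4$. The output is the sum of the neurons of stage 4 minus one, and these neurons were not rescaled. It is nonnegative at $z$, so it is at least $-1/4$ at $\bar z$. On $H^n\setminus A$ the output is at most $-1/3$. Therefore $\bar x\in A$, and the program has margin $\delta$. Finally, $\log_2(1/\delta)\lesssim m+n$ because $N\lesssim2^n$.
\end{proof}

\section{Semidefinite programs: packing}\label{s: psd}

\subsection{Many squares in one Gram matrix}
Let $N=k^2$. We identify the indices $t=1,\ldots,N$ with the pairs $(i,j)\in\{1,\ldots,k\}^2$, taken in lexicographic order. For a symmetric $2k\times2k$ matrix $Y$ and $t=(i,j)$, we write $Y_t$ for the off-diagonal entry $Y_{i,k+j}$.

\begin{lemma}[Packing]\label{lem: packing}
There is a linear map $\xi\mapsto X(\xi)$ from $\R^N$ to the $2k\times(2k-1)$ matrices such that:
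\begin{equation}\label{eq: packing}
\big(X(\xi)X(\xi)^{\mathsf T}\big)_t=\xi_t^2+q_t(\xi),\qquad t=1,\ldots,N,
\end{equation}
where $q_t(\xi)$ is a sum of fewer than $k$ products $\xi_u\xi_v$, each with $\max(u,v)>t$. Each $\xi_t$ occupies two entries of $X(\xi)$, and all other entries are zero.
\end{lemma}

\begin{proof}
Index the columns by $-(k-1),\ldots,k-1$. Let row $i$ be $\sum_j\xi_{ij}e_{i-j}$, and let row $k+j$ be $\sum_i\xi_{ij}e_{i-j}$. The inner product of rows $i$ and $k+j$ is
$$
\sum_d\xi_{i,j+d}\,\xi_{i-d,j},
$$
where the sum is over the integers $d$ for which both pairs of indices are in range. The term $d=0$ is $\xi_{ij}^2$. If $d>0$, then $(i,j+d)$ comes after $(i,j)$. If $d<0$, then $(i-d,j)$ comes after $(i,j)$.
\end{proof}

The squares in \eqref{eq: packing} interfere with each other, but every unwanted term contains a later variable. We will suppress these terms by running later neurons at much smaller scales. The same scaling makes the feedback from $Y$ to $\xi$ a contraction.

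\subsection{Simulating square networks}

\begin{theorem}[Simulating square networks]\label{thm: square}
If $A\subset H^n$ is recognized by a square network with $N\ge1$ neurons, then:
$$
\sep_\psd(A)\le8\lceil\sqrt N\rceil+4n.
$$
\end{theorem}

\begin{proof}
By adding idle neurons, we may assume that $N=k^2$. Let $\e>0$ be small; it will be chosen depending on the network. Since $H^n$ is finite, one choice will serve all $x\in H^n$.

\subsubsection*{Step 1. The convex problem}
Put $\delta_t=\e^{3^t}$. For a symmetric $2k\times2k$ matrix $Y$, define:
$$
\zeta_t(Y)=Y_t/\delta_t^2,\qquad \xi_t(x,Y)=\delta_t\,\ell_t\big(x,\zeta(Y)\big),\qquad X=X\big(\xi(x,Y)\big),\qquad \Psi_x(Y)=XX^{\mathsf T}.
$$
The matrix $X$ is an affine function of $(x,Y)$. Consider the problem:
\begin{equation}\label{eq: sdp}
\text{minimize }\tr Y\quad\text{subject to}\quad
M(x,Y)=\begin{pmatrix}Y&X\\X^{\mathsf T}&I\end{pmatrix}\succeq0.
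\end{equation}
It has size $4k-1$. By the Schur complement criterion, $Y$ is feasible if and only if $Y\succeq\Psi_x(Y)$, and strictly feasible if and only if $Y\succ\Psi_x(Y)$.

\subsubsection*{Step 2. A fixed point that follows the network}
If $\max(u,v)>t$, then $\delta_u\delta_v/\delta_t^2$ is a positive integer power of $\e$, because $3^{t+1}>2\cdot3^t$. Substituting $\xi_u=\delta_u\ell_u(x,z)$ into \eqref{eq: packing}, we therefore get:
$$
\delta_t^{-2}\big(X(\xi)X(\xi)^{\mathsf T}\big)_t=\ell_t(x,z)^2+\e\,Q_t(x,z,\e)
$$
for some polynomials $Q_t$. Fix $x\in H^n$, and consider the system:
\begin{equation}\label{eq: perturbed}
z_t-\ell_t(x,z)^2-\e\,Q_t(x,z,\e)=0,\qquad t=1,\ldots,N.
\end{equation}
For $\e=0$, the state $z(x)$ is a solution, and the Jacobian in $z$ is triangular with ones on the diagonal. By the implicit function theorem, for small $\e$ there is a solution $z^\e$, and $z^\e\to z(x)$ as $\e\to0$.

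Let $\xi^*_t=\delta_t\ell_t(x,z^\e)$ and $Y^*=X(\xi^*)X(\xi^*)^{\mathsf T}$. Equation \eqref{eq: perturbed} says that $\zeta(Y^*)=z^\e$. Hence $\xi(x,Y^*)=\xi^*$, and so:
$$
\Psi_x(Y^*)=Y^*.
$$
Since $\xi^*\to0$, we have $\tr Y^*\le1$ for small $\e$. The map $\Psi_x$ does not depend on the diagonal of $Y$, so $Y^*+I$ is strictly feasible.

\subsubsection*{Step 3. The fixed point is the unique minimizer}
Written out, we have:
$$
\xi_t(x,Y)=\delta_ta_t(x)+\sum_{u<t}W_{tu}\frac{\delta_t}{\delta_u^2}Y_u .
$$
The constant term and all coefficients tend to zero with $\e$. The same is then true of the quadratic map $\Psi_x$. So for small $\e$, this map is $\frac14$-Lipschitz on the ball $\{\|Y\|\le1\}$.

Let $Y$ be feasible with $\tr Y\le\tr Y^*$. Both $Y$ and $Y^*$ are positive semidefinite with trace at most $1$, so both lie in the ball. Lemma~\ref{lem: contraction} with $Y'=\Psi_x(Y)$ and $\eta=0$ gives $0\ge\frac12\|Y-Y^*\|$. Thus $Y=Y^*$.

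\subsubsection*{Step 4. Reading the output}
The output $g(x,z(x))$ is nonzero for each $x\in H^n$. For small $\e$, the number $g(x,\zeta(Y^*))=g(x,z^\e)$ has the same sign. Apply Lemma~\ref{lem: certification} to the problem \eqref{eq: sdp} and the affine function $g(x,\zeta(Y))$. It produces a program of size $2(4k-1)+4n+2=8k+4n$ that separates $A$.
\end{proof}

\section{Proofs of the main results}\label{s: proofs}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Apply Theorem~\ref{thm: storage} with $n_1,n_2,n_3\le\lceil n/3\rceil$. It gives networks of both kinds with $N\lesssim2^{n/3}$ neurons. Theorems~\ref{thm: relu} and \ref{thm: square} then yield:
$$
\sep_\lin(A)\lesssim N+n\lesssim2^{n/3},\qquad \sep_\psd(A)\lesssim\sqrt N+n\lesssim2^{n/6}.
$$
Conversely, let $c>0$ be a small absolute constant and let $n$ be large. By Proposition~\ref{prop: cubic}, at most $2^{2^{n-1}}$ of the $2^{2^n}$ sets $A$ satisfy $\sep_\lin(A)\le c2^{n/3}$ or $\sep_\psd(A)\le c2^{n/6}$.
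\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: capacity}]
The upper bounds follow from Proposition~\ref{prop: cubic} and the trivial bound $2^n$. For the lower bounds we may assume that $r$ exceeds a large absolute constant, since the empty set and a single point can be separated by equations alone.

Let $n'\le n$ be the largest integer for which the size bound of Theorem~\ref{thm: main} in dimension $n'$ is at most $r$. Adding the equations $x_i=0$ for $i>n'$, we can separate every subset of an $n'$-dimensional face of $H^n$. So the capacity is at least $2^{n'}$. By the choice of $n'$, this is of order $\min(r^3,2^n)$ in the linear case and $\min(r^6,2^n)$ in the semidefinite case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: margin}]
Let $C_0=2C_1$, and let $n_3\ge0$ be the largest integer such that:
$$
2^{n_3}\le\min\big(B/C_0,\ 2^{n/3}\big).
$$
Then $C_1(2^{n_3}+n)\le B$. Split $n-n_3$ into $n_1$ and $n_2$ as evenly as possible. Proposition~\ref{prop: margin} separates any set with margin $2^{-B}$ by a program of size:
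\begin{equation}\label{eq: size margin}
O\big(2^{(n-n_3)/2}+2^{n_3}\big)=O\big(2^{n/3}+\sqrt{2^n/B}\big).
\end{equation}
For the converse we may assume that $n$ is large. The optimal size $r$ satisfies $r\gtrsim2^{n/3}$ by Theorem~\ref{thm: main}, so $r\ge n$. Also $\log_2r\lesssim n\lesssim B$ by \eqref{eq: size margin}. Proposition~\ref{prop: bottleneck} now gives $2^n\lesssim r^2B$. This proves the first statement.

In the second statement, the upper bound is trivial if $r>2^n$. Otherwise it follows from Propositions~\ref{prop: cubic} and \ref{prop: bottleneck} and the trivial bound $2^n$. For the lower bound, repeat the previous proof with \eqref{eq: size margin} in place of Theorem~\ref{thm: main}. Now $2^{n'}\asymp\min(r^3,r^2B,2^n)$. The margin is preserved, since the points of $H^n$ outside the face are at distance at least $1$ from $P$.
\end{proof}

\section{Open questions}\label{s: open}

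\subsection{Asymptotic constants}
Does $2^{-n/3}\max_A\sep_\lin(A)$ converge, and to what limit? Certification doubles the size of a program, and we do not know whether this loss is necessary.

\subsection{Margins of semidefinite programs}
The proof of Theorem~\ref{thm: square} uses scales that are doubly exponentially small in $N$. What is the analog of Theorem~\ref{thm: margin} for semidefinite programs?

\subsection{Convex hulls}
Our programs control $P$ only near the points of $H^n$. They say nothing about another question of \cite{HT}: does $\operatorname{conv}(A)$ always have extension complexity $O(2^{cn})$ for some $c<1$?

\section{Conclusion}
A program over an orthant or a semidefinite cone of dimension $D\ge n$ has about $D^2$ essential coefficients. We have shown that each of them can hold about $D$ bits, and no more, in a form that a feasibility query can retrieve. The cubic law found in \cite{BV} for threshold networks thus also governs convex programs, and it fixes the separation complexity of almost every Boolean function up to a constant factor.

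\section*{Appendix: Examples}

We give two further consequences of packing.

First, a Boolean circuit with $s$ binary \textsc{and} gates and any number of negations is a square network with $2s$ neurons. By Theorem~\ref{thm: square}, the set $A$ that it accepts satisfies $\sep_\psd(A)\lesssim\sqrt s+n$. Hence a superlinear lower bound on $\sep_\psd$ for an explicit set would imply a superquadratic lower bound on circuit size.

Second, consider the magnitude of the solutions of a feasible semidefinite program of size $r$ with small integer coefficients. Khachiyan's classical example forces magnitude $2^{2^{\Omega(r)}}$, while the general upper bound of Porkolab and Khachiyan is $2^{2^{O(r^2\log r)}}$; see \cite{PK}. The following example shows that $r^2$ is the correct power.

\begin{proposition}[Large solutions]
For every $k\ge1$ there is a feasible semidefinite program of size $8k$, with integer coefficients of magnitude $O(k)$, in which every solution has an entry at least $2^{2^{k^2}}$.
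\end{proposition}

\begin{proof}
Let $N=k^2$ and $c=1/(8k)$. Consider the problem \eqref{eq: sdp} without input, with $\xi(Y)=c\,(1,Y_1,\ldots,Y_{N-1})$. On the ball $\{\|Y\|\le1\}$, the Frobenius norms satisfy $\|X\|_F\le2c$ and $\|X-X'\|_F\le\sqrt2\,c\,\|Y-Y'\|$. Since
$$
\|XX^{\mathsf T}-X'X'^{\mathsf T}\|\le(\|X\|_F+\|X'\|_F)\,\|X-X'\|_F,
$$
the map $\Psi$ is $\frac14$-Lipschitz there.

By Brouwer's theorem there is $\xi\in[0,c]^N$ with $\xi_1=c$ and $\xi_{t+1}=c\,(\xi_t^2+q_t(\xi))$ for $t<N$. All its coordinates are positive. The numbers $m_t=\max_{u\ge t}\xi_u$ satisfy $m_{t+1}\le c\,(m_t^2+kc\,m_{t+1})$ by Lemma~\ref{lem: packing}. Hence $m_{t+1}\le m_t^2$, and so $\xi_N^2\le2^{-2^N}$.

The matrix $Y^*=X(\xi)X(\xi)^{\mathsf T}$ is a fixed point of $\Psi$ with $\tr Y^*\le2Nc^2\le1$ and $Y^*_N=\xi_N^2$. As in the proof of Theorem~\ref{thm: square}, the problem is strictly feasible and $Y^*$ is its unique minimizer. Write $M(Y)=M_0+L(Y)$. By Theorem~\ref{thm: duality}, the system
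$$
M(Y)\succeq0,\quad\Lambda\succeq0,\quad L^*\Lambda=\tr,\quad\tr Y+\ip{\Lambda}{M_0}=0,\quad
\begin{pmatrix}Y_N&1\\1&v\end{pmatrix}\succeq0
$$
is feasible. As in Lemma~\ref{lem: certification}, every solution has $Y=Y^*$, and therefore $v\ge2^{2^N}$. The size is $2(4k-1)+2=8k$, and multiplication by $8k$ makes all coefficients integers of magnitude $O(k)$.
\end{proof}

\end{document}
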